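# Complete Learning of Causal Graphs with Latent Variables from Soft Interventions: A Dichotomy over Experimental Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft interventions with known targets determine a causal graph with latent variables up to the $\mathcal I$-Markov equivalence class of Kocaoglu et al. (2019). Efficient algorithms for learning this class are sound, but completeness has so far required enumerating graphs. We determine which experimental designs allow learning to be both complete and efficient. The answer depends on the symmetric differences between pairs of experiments. Call a design *aliased* if one of these sets has two variables that belong to no smaller difference set inside it. For every unaliased design, we characterize the causal orders of the equivalence class by explicit precedence constraints. This yields an algorithm that, after the usual skeleton search, finds every invariant edge mark and every invariant ancestor in polynomial time. Conversely, repeating any aliased design on disjoint groups of variables makes it coNP-complete to decide whether one mark is invariant. Hence every class of designs closed under such combination is either polynomial or coNP-complete. A design with fewer experiments than targets is always aliased, and one experiment on two variables is hard even without repetition.

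## 1 Introduction

Experiments are run to settle causal questions that observation leaves open. A learning algorithm makes full use of them only if it is *complete*, meaning that every edge mark it leaves undecided is one that its tests cannot decide. For observational data with latent variables, FCI achieves this with orientation rules that run in polynomial time [18].

Kocaoglu, Jaber, Shanmugam and Bareinboim [8] extended this framework to controlled soft interventions. They compare every two experiments through the rules of do-calculus and represent each comparison by an F-node, which points to the variables on which the two experiments differ. They characterized the resulting equivalence class and gave a sound algorithm for it. A complete algorithm was later found for *unknown* targets [7]. For known targets, Zhou and Kocaoglu [21] showed that the algorithm of [8] is incomplete, added sound rules, and obtained completeness by exhaustive search.

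A small example shows the difficulty. Let $A\to Y\leftarrow B$, and suppose that an experiment on $\{A,B\}$ changes $P(y\mid a,b)$. Since $Y$ was not a target, it must be confounded with one of its intervened causes, but the test does not say which. Known targets therefore impose disjunctions about confounders that the ancestral graph does not display. An additional experiment on $\{A\}$ removes the disjunction, because $\{A\}$ and $\{B\}$ then both occur as differences between distributions.

We show that a general form of this distinction decides the complexity of learning. Our contributions are as follows:

- We characterize the causal orders of an $\mathcal I$-Markov equivalence class for every unaliased design, and construct a causal graph for each order (Theorem 1). The number and size of the experiments are unrestricted.
- We give a polynomial-time orientation algorithm that is sound for all designs and complete for unaliased ones (Theorem 2). For other designs, it is complete whenever the learned skeleton passes a simple check.
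- We prove that every aliased design generates a coNP-complete problem, which gives a dichotomy (Theorem 3). If two variables are always intervened on together, the fixed design itself is hard (Theorem 4).

## 2 Background and Related Work

**Causal graphs:** We represent a causal graph $\mathcal D$ over measured variables $\mathbf V$ by its latent projection. This is a *mixed graph*, with directed and bidirected edges and no directed cycle. A pair carrying both $X\to Y$ and $X\leftrightarrow Y$ is a *bow* from $X$ to $Y$. Every node counts as its own ancestor. There is no selection bias.

**Ancestral graphs:** A *collider path* is a path whose interior nodes are all colliders; a single edge qualifies. It is *inducing* if every interior node is an ancestor of an endpoint. A mixed graph $\mathcal H$ is *maximal* if the endpoints of every inducing path are adjacent. The graph $MAG(\mathcal H)$ joins the endpoints of each inducing path. The edge is directed from ancestor to descendant when there is such a relation, and is bidirected otherwise. Graphs of this form are *maximal ancestral graphs* (MAGs).

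A path $\langle X,\dots,Z,Y\rangle$ with at least three edges is *discriminating* for $Z$ if $X$ and $Y$ are nonadjacent and each node between $X$ and $Z$ is a collider and a parent of $Y$. The *PAG* of a Markov equivalence class of MAGs shows the marks common to the class and has circles elsewhere. We use the following results.

- **(F1)** Two MAGs are Markov equivalent if and only if they have the same skeleton, the same unshielded colliders, and the same collider status on paths that are discriminating in both [13]. Equivalently, they have the same *minimal* collider paths, meaning those with no proper subsequence forming a collider path between the same endpoints [20]. Equivalence can be tested in polynomial time [2].
- **(F2)** If $Z$ is a collider on a discriminating path $\langle X,\dots,Z,Y\rangle$, the PAG has an arrowhead at $Z$ on the edge to $Y$. Indeed, no set separating $X$ and $Y$ contains $Z$ [2, Sec. 3.4], while in every member $An(\{X,Y\})\setminus\{X,Y\}$ separates them [11].
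- **(F3)** If a PAG contains $X\,{*\!\!\to}\,Z\,{\circ\!\!-\!\!*}\,Y$, it contains $X\,{*\!\!\to}\,Y$ [18, Lemma A.1].
- **(F4)** Replacing each $\circ\!\!\to$ in a PAG by $\to$, and orienting the $\circ\!\!-\!\!\circ$ edges acyclically without unshielded colliders, gives a member of the class [18, Thm. 2].

**Soft interventions:** A *design* is a family $\mathcal I\subseteq 2^{\mathbf V}$ of controlled experiments. Its *difference sets* are the nonempty sets $\mathbf I\triangle\mathbf J$ with $\mathbf I,\mathbf J\in\mathcal I$, and their union $\mathbf T$ is the set of *targets*. Replacing each $\mathbf I$ by $\mathbf I\triangle\mathbf I_0$, for a fixed $\mathbf I_0\in\mathcal I$, preserves the difference sets. We therefore assume $\emptyset\in\mathcal I$.

The graph $Aug(\mathcal D)$ adds, for each difference set $\mathbf S$, a node $F_{\mathbf S}$ with children $\mathbf S$. By [8, Thm. 2], two causal graphs are $\mathcal I$-Markov equivalent exactly when their *augmented MAGs* $MAG(Aug(\cdot))$ are Markov equivalent. We write $[\mathcal D]$ for the class of the true graph, and call the augmented MAGs of its members *realizable*. A mark is *invariant* if all realizable MAGs share it. An algorithm is *sound* if it outputs only invariant marks, and *complete* if it outputs all of them.

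Let $\mathcal P$ be the ordinary PAG of $MAG(Aug(\mathcal D))$, with F-nodes treated like other nodes. Under the faithfulness assumption of [8], its first two phases followed by the FCI rules return $\mathcal P$. The set $[\mathcal P]$ of MAGs represented by $\mathcal P$ contains the realizable ones and is usually larger.

**Related work:** Without latent variables, interventional equivalence is characterized in [5, 16]. With latent variables, single-target experiments on *every* variable identify the MAG [6]. Complete rules are known for background knowledge that fixes all marks at selected nodes [14] or consists only of tails [15]. Wang and Zhou [15] also proved that complete orientation is NP-hard with one prescribed arrowhead. These results do not settle our problem, because known targets require the existence of inducing paths rather than a given list of marks. Our reductions adapt a clause gadget from [15].

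**Notations:** We write $X\sim_{\mathbf C}Y$ if some collider path between $X$ and $Y$ has its interior in $\mathbf C$. These relations are the same throughout $[\mathcal P]$ (Lemma 1), so a graph search in one member evaluates them. A path is *into* an endpoint if it has an arrowhead there. A star denotes an arbitrary mark.

## 3 Do-Constraints and Aliased Designs

Let $\Delta(Y)$ consist of $Y$ and the nodes joined to $Y$ by a bidirected path inside $An(Y)$. Let $\mathcal S(Y)$ be the family of difference sets whose F-nodes are adjacent to $Y$ in $\mathcal P$. In every member of $[\mathcal D]$, Lemma 2(a) gives

$$\mathbf S\in\mathcal S(Y)\iff \mathbf S\cap\Delta(Y)\neq\emptyset. \tag{1}$$

Each comparison of two experiments is thus a group test on $\Delta(Y)$. We decode these tests with the "definite defectives" rule from group testing [1].

**Definition 1.** *A target $X$ is a **suspect** for $Y$ if every difference set containing $X$ belongs to $\mathcal S(Y)$. It is a **culprit** for $Y$, via a difference set $\mathbf S$, if it is the only suspect for $Y$ in $\mathbf S$. The PAG $\mathcal P$ is **resolved** if, for every $Y\in\mathbf V$, each $\mathbf S\in\mathcal S(Y)$ with $Y\notin\mathbf S$ contains a culprit for $Y$.*

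These notions depend only on the design and the skeleton. By (1), every target in $\Delta(Y)$ is a suspect, so a difference set belongs to $\mathcal S(Y)$ exactly when it contains a suspect. Two observations follow.

- **(O1)** A culprit for $Y$ lies in $\Delta(Y)$ in every member of $[\mathcal D]$.
- **(O2)** If $X$ is a culprit for $U$ via $\mathbf S$, and $\mathbf S\in\mathcal S(Q)\subseteq\mathcal S(U)$, then $X$ is a culprit for $Q$. This holds because suspects for $Q$ are suspects for $U$.

Rule 9 of [8] is the case of (O1) in which $\mathbf S$ is a singleton.

**Definition 2.** *A variable $X\in\mathbf S$ is **private** to the difference set $\mathbf S$ if no difference set properly contained in $\mathbf S$ contains $X$. A design is **aliased** if some difference set has two private variables.*

If $A$ and $B$ are private to $\mathbf S$, then among experiments that agree outside $\mathbf S$, they always change status together. We borrow the term from factorial designs [3]. In combinatorial language, a design is unaliased when the unions of its difference sets form an antimatroid [9].

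Single-target designs, chains that add one target at a time, and full factorial designs are unaliased. So is

$$\mathcal I_0=\{\emptyset,\{A\},\{B\},\{A,B,C\}\},$$

although no two of its members differ in $C$ alone.

**Proposition 1.** *If $\mathcal I$ is unaliased, then $\mathcal P$ is resolved for every causal graph, and $|\mathcal I|\ge|\mathbf T|+1$.*

An aliased design can still resolve many graphs. Suppose that, for each target and any $d$ or fewer other targets, some experiment contains the first and none of the others. If every $\Delta(Y)$ has at most $d$ targets, those targets are exactly the suspects for $Y$, and all are culprits. Such designs exist with $O(d^2\log|\mathbf T|)$ experiments [4].

## 4 Causal Orders of the Interventional Equivalence Class

Culprits tell us which targets must lie in $\Delta(W)$. We also need to rule targets out. Say that $X$ is *excluded at* $W$ if there are a variable $U$ and an F-node $F'$ such that:

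- $X$ is a culprit for $U$;
- $F'$ is adjacent to $W$ but not to $U$; and
- $\mathcal P$ does not contain the collider $F'\,{*\!\!\to}\,W\,{\leftarrow\!\!*}\,U$.

For a difference set $\mathbf S$, define $\mathbf A(\mathbf S,W)$ as the set of variables $Q$ with two properties:

- $\mathcal P$ contains $Q\,{\circ\!\!\to}\,W$ or $Q\to W$; and
- if $Q$ is adjacent to $F_{\mathbf S}$, then some culprit for $Q$ is excluded at $W$.

We extend every total order of $\mathbf V$ by placing the F-nodes first.

**Definition 3.** *A total order $<$ of $\mathbf V$ is **admissible** if the following hold.*

- **(C1)** *If $X\to Y$ is in $\mathcal P$, then $X<Y$.*
- **(C2)** *If $\langle X,Z,Y\rangle$ is an unshielded non-collider, then $Z<X$ or $Z<Y$.*
- **(C3)** *If $X\ne Y$ is a culprit for $Y$, then $X<Y$.*
- **(C4)** *If $Y\in\mathbf A(\mathbf S,W)$ and $F_{\mathbf S}\sim_{\mathbf A(\mathbf S,W)}Y$, then $Y<W$.*

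To see why (C4) is needed, take the design $\mathcal I_0$. Let the graph have bows from $A$ and $B$ to $W$, a bow from $C$ to $U$, and the edge $C\to W$. Replacing $C\to W$ by $C\leftrightarrow W$ in the augmented MAG gives a member of $[\mathcal P]$ that respects all culprits. This MAG is not realizable. Since $C$ is a culprit for $U$, any realization would have an inducing path through $C$ between the nonadjacent nodes $U$ and $W$. Here $C$ is excluded at $W$, and (C4) gives $C<W$.

For an order $<$, define $\mathcal M_<$ on the skeleton of $\mathcal P$ as follows. An edge with $X<Y$ becomes $X\leftrightarrow Y$ if $\mathcal P$ has an arrowhead at $X$, and $X\to Y$ otherwise. Obtain $\mathcal D_<$ from $\mathcal M_<$ by deleting the F-nodes and adding $X\leftrightarrow Y$ whenever $X\neq Y$ is a culprit for $Y$.

**Theorem 1.** *Every topological order of a member of $[\mathcal D]$ is admissible. Conversely, if $\mathcal P$ is resolved and $<$ is admissible, then $\mathcal D_<\in[\mathcal D]$ and $MAG(Aug(\mathcal D_<))=\mathcal M_<$.*

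The proof moves between admissible orders by exchanging consecutive variables. An exchange may create a bidirected edge, as in the mark changes of [19]. The main step is to show that this edge is compatible with all the confounding required by the targets.

## 5 Complete Learning from Observations and Experiments

Every condition in Definition 3 has the form "$Z$ precedes at least one member of $\mathbf Y$", which we write as $(Z;\mathbf Y)$. Since F-nodes come first, we discard constraints in which $Z$ is an F-node and remove F-nodes from each $\mathbf Y$. The remaining system can be solved by greedy elimination, as in scheduling with AND/OR precedence constraints [10].

**Algorithm 1** Complete orientation

1. Compute $\mathcal P$, build one member by (F4), and list the constraints (C1)–(C4).
2. For each $Y\in\mathbf V$, start from $\mathbf V$. Repeatedly remove a variable $Z\ne Y$ such that every constraint $(Z;\mathbf Y)$ has a member of $\mathbf Y$ already removed. Call the remaining set $An^*(Y)$.
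3. Orient every edge at an F-node out of that node.
4. For adjacent $X,Y\in\mathbf V$, orient $X\to Y$ whenever $X\in An^*(Y)$.

**Theorem 2.** *Given $\mathcal P$, Algorithm 1 runs in time polynomial in $|\mathbf V|+|\mathcal I|$ and is sound. If $\mathcal P$ is resolved, in particular if $\mathcal I$ is unaliased, then:*

1. *the algorithm is complete;*
2. *$An^*(Y)$ is exactly the set of variables that are ancestors of $Y$ in every member of $[\mathcal D]$;*
3. *a member of $[\mathcal D]$ can be constructed in polynomial time.*

The algorithm uses no tests beyond those needed to learn $\mathcal P$.

## 6 A Dichotomy over Experimental Designs

The *sum* of two designs on disjoint sets of variables is their union. It runs both designs against a common observational baseline. A sum of unaliased designs is unaliased, because each new difference set is a union of two smaller ones and has no private variable.

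The problem INVARIANCE takes a design, a causal graph $\mathcal D$, and a mark of its augmented MAG, and asks whether the mark is invariant. Both $\mathcal P$ and the answer to any separation query can be computed from $\mathcal D$ in polynomial time. Hardness of INVARIANCE therefore applies to every complete learner based on these queries.

**Theorem 3.** *Let $\mathfrak C$ be a class of designs closed under sums and renaming of variables.*

1. *If no design in $\mathfrak C$ is aliased, complete orientation from $\mathcal P$ takes polynomial time on $\mathfrak C$.*
2. *Otherwise,* INVARIANCE *is coNP-complete on $\mathfrak C$.*

By Proposition 1, the second case applies as soon as one design in the class has fewer nonempty experiments than targets. For the simplest kind of aliasing, sums are unnecessary.

**Theorem 4.** *Fix a design with two targets $A,B$ such that every experiment contains both or neither. Then* INVARIANCE *is coNP-complete for this design. In particular, this holds for $\mathcal I=\{\emptyset,\{A,B\}\}$.*

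Consequently, a fixed design with pairwise disjoint experiments is polynomial if each experiment has one target, and coNP-complete otherwise.

## 7 Conclusions

For classes of designs closed under sums, aliasing is the exact boundary of efficient complete orientation, unless P = NP. Without aliasing, the do-constraints identify enough hidden confounding to describe all causal orders of the class. With aliasing, the remaining disjunctions encode satisfiability.

These results concern the equivalence relation of [8] with exact tests. They do not reduce the cost of skeleton search. We also leave open the classification of individual fixed aliased designs not covered by Theorem 4.

## 8 Appendix

### 8.1 Collider Paths and Witness Graphs

**Lemma 1.** *Two MAGs are Markov equivalent if and only if they have the same relations $\sim$.*

*Proof.* Every collider path has a minimal one as a subsequence, so necessity follows from (F1).

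Conversely, $\sim_\emptyset$ is adjacency, and an unshielded triple $\langle X,Z,Y\rangle$ is a collider exactly when $X\sim_{\{Z\}}Y$. Consider a discriminating path $\langle X,\dots,Z,Y\rangle$ with interior $\mathbf C$. If $Z$ is a collider, then $X\sim_{\mathbf C}Y$. Otherwise $Z$ is an ancestor, hence a parent, of $Y$. All nodes of $\mathbf C$ are then parents of $Y$, so $X\not\sim_{\mathbf C}Y$. Now apply (F1). □

In a mixed graph $\mathcal H$, write $X\approx Y$ if $X\ne Y$ and a bidirected path inside $An(\{X,Y\})$ joins them. Write $X\prec Y$ if also $X\in An(Y)$, that is, if $X\in\Delta(Y)\setminus\{Y\}$. Distinct nodes whose sets $\Delta$ intersect are related by $\approx$.

Let $\widehat{\mathcal H}$ have the directed edges of $MAG(\mathcal H)$ and an edge $X\leftrightarrow Y$ whenever $X\approx Y$. This is a variant of the inducing path graph of [12].

**Lemma 2.** *Let $\mathcal M=MAG(\mathcal H)$.*

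*(a) The graph $\widehat{\mathcal H}$ contains $\mathcal H$ and $\mathcal M$, and has the adjacencies of $\mathcal M$. Moreover,*
$$Pa_{\mathcal M}(Y)=\big(\Delta(Y)\cup Pa_{\mathcal H}(\Delta(Y))\big)\setminus\{Y\}.$$

*(b) Let $X\prec Y$ and $Z\neq Y$. In $\widehat{\mathcal H}$, $Z\to X$ implies $Z\to Y$, and $Z\leftrightarrow X$ implies $Z\leftrightarrow Y$.*

*(c) Every collider path of $\widehat{\mathcal H}$ has a subsequence that is a collider path of $\mathcal M$ with the same endpoints. If the path is into an endpoint $Y$ and has no node $Q$ with $Y\prec Q$, the subsequence can be chosen into $Y$.*

*Proof.* (a) A path establishing $X\approx Y$ is inducing. An inducing path with a tail at an endpoint makes that endpoint an ancestor of the other, by acyclicity. Hence each bidirected edge of $\mathcal M$ comes from a bidirected inducing path. This proves the first sentence. An inducing path from an ancestor of $Y$ to $Y$ stays in $An(Y)$ and is into $Y$, so every edge after its first is bidirected. Conversely, each node on the right of the formula has such a path to $Y$.

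(b) We have $\Delta(X)\subseteq\Delta(Y)$, so the first claim follows from (a). For the second, concatenate the two bidirected paths. Both lie in $An(\{Z,Y\})$.

(c) Each edge of the path outside $\mathcal M$ has the form $X\leftrightarrow X'$ with $X\prec X'$. If $X$ is interior, use (b) to skip it. This preserves the marks at its two neighbors. When no such step remains, every such $X$ is an endpoint, and we replace $X\leftrightarrow X'$ by $X\to X'$. Under the additional hypothesis, this last step never has $X=Y$. □

Call a mixed graph on the variables and F-nodes a *witness* if:

- it is maximal;
- no edge points into an F-node, and $F_{\mathbf S}\to X$ for all $X\in\mathbf S$; and
- each edge $F_{\mathbf S}\to Y$ with $Y\notin\mathbf S$ is *explained* by a bow from a member of $\mathbf S$ to $Y$.

By Lemma 2, $\widehat{Aug(\mathcal D')}$ is a witness for every causal graph $\mathcal D'$.

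**Lemma 3.**

*(a) A maximal graph $\mathcal H$ has the same relations $\sim$ as $MAG(\mathcal H)$.*

*(b) Adding or deleting a directed edge parallel to a bidirected edge preserves $\sim$.*

*(c) Suppose $\mathcal H$ has the same relations $\sim$ as a maximal graph $\mathcal H'$, and every ancestral relation of $\mathcal H$ holds in $\mathcal H'$. Then $\mathcal H$ is maximal.*

*(d) If $\mathcal H$ is a witness, its induced subgraph $\mathcal H[\mathbf V]$ has augmented MAG $MAG(\mathcal H)$.*

*Proof.* (a) Lemma 2(c) gives one inclusion. For the other, the skeletons agree, and an arrowhead of $MAG(\mathcal H)$ occurs on every corresponding edge of $\mathcal H$.

(b) A collider path can use the bidirected edge in place of the directed one.

(c) An inducing path of $\mathcal H$ gives a collider path of $\mathcal H'$ on a subset of its nodes, with the same endpoints. That path is inducing, so its endpoints are adjacent.

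(d) We obtain $Aug(\mathcal H[\mathbf V])$ from $\mathcal H$ by deleting the explained edges. In place of each, there remain a directed path $F_{\mathbf S}\to X\to Y$ and an inducing path $F_{\mathbf S}\to X\leftrightarrow Y$. Thus ancestors and MAG adjacencies are preserved, and deletion creates no inducing path. □

By Lemmas 1 and 3, witnesses with the same relations $\sim$ give $\mathcal I$-Markov equivalent causal graphs.

**Lemma 4.** *In a MAG, let $\langle Q_0,\dots,Q_m\rangle$ be a collider path into $Q_m$, or a single node. Let $Q_m\to W$, where $W$ is not on the path. Then at least one of the following holds:*

*(i) every $Q_j$ is a parent of $W$;*

*(ii) $Q_j\leftrightarrow W$ for some $j$;*

*(iii) some $Q_j$ is nonadjacent to $W$, while $Q_{j+1},\dots,Q_m$ are parents of $W$.*

*Proof.* Take the largest $j$ for which $Q_j$ is not a parent of $W$. An edge $W\to Q_j$ would make $Q_{j+1}$ an ancestor of $Q_j$, contradicting the arrowhead at $Q_{j+1}$. □

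In case (iii), the edge $Q_m\to W$ is *visible* [17]. We call $\langle Q_j,\dots,Q_m\rangle$ a *visibility path* for it.

### 8.2 Proof of Proposition 1

Given $\mathbf S\in\mathcal S(Y)$, choose an inclusion-minimal $\mathbf S'\in\mathcal S(Y)$ inside it. The set $\mathbf S'$ contains a suspect for $Y$. By minimality, every suspect in $\mathbf S'$ is private to $\mathbf S'$. There is therefore exactly one, and it is a culprit.

For each target $X$, choose a smallest difference set $\mathbf S_X$ containing it. Then $X$ is private to $\mathbf S_X$. Any other $X'\in\mathbf S_X$ is not private, so $|\mathbf S_{X'}|<|\mathbf S_X|$. List the targets as $X_1,\dots,X_t$ by nonincreasing $|\mathbf S_X|$. Two experiments with difference $\mathbf S_{X_i}$ agree on $X_1,\dots,X_{i-1}$ and differ on $X_i$. Hence the number of distinct sets $\mathbf I\cap\{X_1,\dots,X_i\}$ increases with each $i$, giving $|\mathcal I|\ge t+1$. □

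### 8.3 Proof of Theorem 1

For an order $<$, obtain $\mathcal Z_<$ from $\mathcal P$ by replacing $\circ\!\!\to$ with $\to$ and orienting each $\circ\!\!-\!\!\circ$ edge according to $<$.

**Lemma 5.** *Let $<$ be a topological order of $\mathcal D'\in[\mathcal D]$. Adding any directed edges of $\mathcal Z_<$ to $\widehat{Aug(\mathcal D')}$ gives a witness whose MAG is in $[\mathcal P]$. In particular, $\mathcal M_<$ is realizable.*

*Proof.* Let $\mathcal M$ be the augmented MAG of $\mathcal D'$. Every arrowhead of $\mathcal Z_<$ occurs in $\mathcal M$, so orienting the circle edges creates no unshielded collider. By (F4), $\mathcal Z_<\in[\mathcal P]$.

The same containment of arrowheads shows that every directed edge of $\mathcal M$ is in $\mathcal Z_<$, and every other directed edge of $\mathcal Z_<$ is bidirected in $\mathcal M$. The additions therefore avoid F-nodes and preserve acyclicity. They preserve $\sim$ by Lemma 3(b), and maximality by Lemma 3(c) applied with $\mathcal Z_<$.

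Now add the directed edges of $\mathcal M_<$, all of which lie in $\mathcal Z_<$. The resulting MAG contains these edges, respects $<$, and has every arrowhead of $\mathcal P$. It is therefore $\mathcal M_<$. □

**Necessity of the constraints.** Conditions (C1) and (C2) hold because a tail indicates ancestry. Condition (C3) follows from (O1).

For (C4), we first show that a target $X$ excluded at $W$ lies outside $\Delta(W)$ in every member of $[\mathcal D]$. Take $U,F'$ as in the definition of exclusion. If $X\in\Delta(W)$, then (O1) gives $U\approx W$, so $U$ and $W$ are adjacent. Their edge is not into $W$, since that would form the forbidden unshielded collider. Thus $W\prec U$. Lemma 2(b) then gives $F'\to U$, a contradiction.

Now assume the premise of (C4), and suppose that a realizable MAG does not contain $Y\to W$. It must contain $Y\leftrightarrow W$, as well as a collider path $\langle F_{\mathbf S},Q_1,\dots,Q_k=Y\rangle$ with all $Q_i\in\mathbf A(\mathbf S,W)$.

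If $k>1$ and $Y\to Q_{k-1}$, then $Q_{k-1}$ is not an ancestor of $W$, so $Q_{k-1}\leftrightarrow W$. In every case there is thus a bidirected path $Q_1\leftrightarrow\cdots\leftrightarrow Q_j\leftrightarrow W$ with $j\in\{k-1,k\}$.

Use Lemma 5 to add all edges $Q_i\to W$. This gives a member of $[\mathcal D]$ in which $\Delta(Q_1)\subseteq\Delta(W)$. But $Q_1$ has a culprit excluded at $W$, a contradiction. Hence every realizable MAG contains $Y\to W$.

**Sufficiency of the constraints.** In the next two lemmas, $<$ and $<'$ are admissible orders that differ by exchanging consecutive variables $Y<W$.

**Lemma 6.** *If $\mathcal M_<\in[\mathcal P]$ contains $Y\to W$, that edge is not visible.*

*Proof.* Suppose otherwise, and take a shortest visibility path $\langle Q_0,\dots,Q_k=Y\rangle$.

If $k=1$, then $\langle Q_0,Y,W\rangle$ is an unshielded non-collider. When $Q_0<Y$, the order $<'$ violates (C2). When $Y<Q_0$, the arrowhead at $Y$ belongs to $\mathcal P$ by the definition of $\mathcal M_<$. Then $Y\to W$ belongs to $\mathcal P$, and $<'$ violates (C1).

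Let $k\ge2$. The nodes $Q_1,\dots,Q_{k-1}$ are parents of $W$, so they precede $Y$. We claim that both arrowheads at each interior node $Q_i$ belong to $\mathcal P$. This is immediate if its two neighbors are nonadjacent. A bidirected edge between the neighbors would shorten the path. Two cases remain.

*Case 1: $Q_{i-1}\to Q_{i+1}$.* Apply Lemma 4 to $\langle Q_0,\dots,Q_{i-1}\rangle$ and $Q_{i+1}$. Outcomes (i) and (ii) give a shorter visibility path. Outcome (iii) gives a discriminating path for $Q_i$ ending at $Q_{i+1}$. By (F2), the arrowhead at $Q_i$ on the edge to $Q_{i+1}$ is in $\mathcal P$. If its other mark were a circle, (F3) would give $Q_{i+1}\,{*\!\!\to}\,Q_{i-1}$, a contradiction.

*Case 2: $Q_{i+1}\to Q_{i-1}$.* Apply Lemma 4 to $\langle Q_k,\dots,Q_{i+1}\rangle$ and $Q_{i-1}$. Outcome (ii) shortens the visibility path. In outcome (iii), (F2) puts the arrowhead at $Q_i$ on the edge to $Q_{i-1}$ in $\mathcal P$. In outcome (i), $Y\to Q_{i-1}$ forces $i=1$ and $Q_1<Y<Q_0$. The same arrowhead is then in $\mathcal P$ by the definition of $\mathcal M_<$. The other arrowhead follows from (F3), as in Case 1.

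The path is therefore a collider path in every member of $[\mathcal P]$. Also, $Q_0\not\sim_{\{Q_1,\dots,Q_k\}}W$ holds in $\mathcal M_<$, and so in every member. This forces $Q_{k-1}\to W$ in every member. If a member has $Q_{k-1}\leftrightarrow Y$, the same argument forces $Y\to W$. Otherwise it has $Y\to Q_{k-1}\to W$, which also forces $Y\to W$. Thus $Y\to W$ is in $\mathcal P$, and $<'$ violates (C1). □

From now on, assume that $\mathcal P$ is resolved. Let $\mathcal H_<$ be $\mathcal M_<$ with $X\leftrightarrow Z$ added whenever $X\ne Z$ is a culprit for $Z$.

If $\mathcal D'$ realizes $\mathcal M_<$, then (O1) gives $\mathcal M_<\subseteq\mathcal H_<\subseteq\widehat{Aug(\mathcal D')}$. Hence $\mathcal H_<$ is maximal, with MAG $\mathcal M_<$. Each added edge forms a bow from the culprit, and these bows explain all the required F-edges because $\mathcal P$ is resolved. Therefore

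$$\mathcal M_<\text{ is realizable}\ \Longrightarrow\ \mathcal H_<\text{ is a witness with }MAG(\mathcal H_<)=\mathcal M_<. \tag{2}$$

**Lemma 7.** *If $\mathcal M_<$ is realizable, so is $\mathcal M_{<'}$.*

*Proof.* If $\mathcal M_<$ lacks $Y\to W$, then $<'$ is also a topological order of it, and Lemma 5 applies. Suppose it contains this edge. Write $\mathcal M=\mathcal M_<$ and $\mathcal H=\mathcal H_<$, and evaluate $\Delta,\approx,\prec$ in $\mathcal H$.

*Claim: if $Y\prec U$ and $U\ne W$, then $U\approx W$.*

Let $U$ be the earliest counterexample. Then $W<U$. Put $\mathbf K=\Delta(U)\setminus\{U\}$, which contains $Y$ and does not contain $W$. By Lemma 2(b), each $Q\in\mathbf K$ satisfies

$$Q\not\approx W\qquad\text{and}\qquad\mathcal S(Q)\subseteq\mathcal S(U).$$

No $Q\in\mathbf K$ satisfies $Y\prec Q$, since it would be an earlier counterexample.

Take a bidirected path of $\mathcal H$ from $Y$ to $U$ inside $\Delta(U)$. Its last edge $X\leftrightarrow U$ has $X\in An(U)$, so it is not in $\mathcal M$. Hence $X$ is a culprit for $U$, say via $\mathbf S$. The edge $F_{\mathbf S}\to X$, followed by the path back to $Y$, is a collider path into $Y$. Lemma 2(c) reduces it to a path of $\mathcal M$,

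$$F_{\mathbf S}\to Q_1\leftrightarrow\cdots\leftrightarrow Q_k=Y,\qquad Q_j\in\mathbf K.$$

Apply Lemma 4 to this path and $W$. Outcome (ii) contradicts $Q_j\not\approx W$, and outcome (iii) contradicts Lemma 6. So $F_{\mathbf S}$ and all the $Q_j$ are parents of $W$.

If $\mathcal S(W)\subseteq\mathcal S(U)$, then (O2) makes $X$ a culprit for $W$. This gives $X=W$ or $X\approx W$, both impossible for $X\in\mathbf K$. Hence some F-node $F'$ is adjacent to $W$ but not to $U$. Since $W<U$ and $U\not\approx W$, no edge between $U$ and $W$ is into $W$. Thus $X$ is excluded at $W$.

The node $F'$ is adjacent to no $Q_j$. Each $F'\to W\leftarrow Q_j$ is therefore an unshielded collider, and $\mathcal P$ contains $Q_j\,{\circ\!\!\to}\,W$ or $Q_j\to W$. By (O2), $X$ is a culprit for every $Q_j$ adjacent to $F_{\mathbf S}$. Hence all $Q_j$ lie in $\mathbf A(\mathbf S,W)$, and (C4) requires $Y$ to precede $W$. This contradicts the admissibility of $<'$ and proves the claim.

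Now obtain $\mathcal H'$ from $\mathcal H$ by replacing $Y\to W$ with $Y\leftrightarrow W$. Every collider path survives this replacement. We show that no new relation $\sim$ arises.

A collider path of $\mathcal H'$ corresponds to one of $\mathcal H$ unless it uses $Y\leftrightarrow W$ with $Y$ interior. Write such a path as $\langle Z,\dots,Y,W,\dots\rangle$, and let $p$ be its section from $Z$ into $Y$.

- If $p$ has a node $U$ with $Y\prec U$, the claim lets us jump from $U$ to $W$ along $U\leftrightarrow W$ in $\widehat{\mathcal H}$.
- Otherwise, Lemma 2(c) reduces $p$ to a collider path of $\mathcal M$ into $Y$. By Lemmas 4 and 6, either $Z\to W$, or some node of this path has a bidirected edge to $W$. Use that edge to jump to $W$.

In both cases we obtain a collider path of $\widehat{\mathcal H}$ on a subsequence of the original path. Lemma 2(c) reduces it to one of $\mathcal M$. Thus $\mathcal H'$ and $\mathcal H$ have the same relations $\sim$.

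No ancestral relation was added, so $\mathcal H'$ is maximal by Lemma 3(c). Condition (C3) for $<'$ shows that $Y$ is not a culprit for $W$, so all culprit bows remain. Hence $\mathcal H'$ is a witness, and $\mathcal H'[\mathbf V]\in[\mathcal D]$ has topological order $<'$. Lemma 5 finishes the proof. □

It remains to connect any two admissible orders by admissible exchanges. Suppose they share a final segment, possibly empty. Let $Z$ immediately precede that segment in the second order. In the first order, move $Z$ to the right, one step at a time, until it reaches that position.

Moving $Z$ right cannot violate a constraint $(Z';\mathbf Y)$ with $Z'\ne Z$. Each constraint $(Z;\mathbf Y)$ is satisfied by a member of the common final segment, because the second order is admissible. All intermediate orders are therefore admissible, and the common segment grows.

Start from a topological order of $\mathcal D$. Lemmas 5 and 7 show that $\mathcal M_<$ is realizable for every admissible $<$. Since $\mathcal D_<=\mathcal H_<[\mathbf V]$, the theorem follows from (2) and Lemma 3(d). □

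### 8.4 Proof of Theorem 2

There are polynomially many constraints, and each can be found in polynomial time. The eliminations also take polynomial time.

We claim that $X\notin An^*(Y)$ exactly when some admissible order places $X$ after $Y$. Given an admissible order, all variables after $Y$ are eventually removed, by induction from the last variable. Conversely, take any admissible order and move the removed variables to the end, in reverse order of removal. Constraints $(Z;\mathbf Y)$ with $Z$ removed hold by the removal rule. The others remain satisfied. This proves the claim.

A variable $X\neq Y$ is an ancestor of $Y$ in a graph exactly when it precedes $Y$ in every topological order. Theorem 1 therefore gives soundness in general, and item 2 when $\mathcal P$ is resolved.

Suppose $\mathcal P$ is resolved and the output has a circle at $X$ on an edge to $Y$. Then $X\notin An^*(Y)$, $Y\notin An^*(X)$, and $\mathcal P$ has no arrowhead at that position. Some admissible order has $X<Y$, and its MAG has a tail at $X$. Another has $Y<X$, and its MAG has an arrowhead at $X$. Both MAGs are realizable, which proves completeness.

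Finally, run the elimination without a protected variable. It removes all of $\mathbf V$, because an admissible order exists. The reverse removal order $<$ is admissible, so $\mathcal D_<\in[\mathcal D]$. □

### 8.5 Proof of Theorem 3

Item 1 follows from Proposition 1 and Theorem 2. An equivalent causal graph with the opposite mark certifies non-invariance, so INVARIANCE is in coNP by (F1). For hardness, let $\varphi$ be a 3-CNF formula with three distinct variables in each clause. We construct a mark that is invariant exactly when $\varphi$ is unsatisfiable.

**The circuit.** The following gates are adapted from [15, Sec. 3.1]. Create a node $R$ and a node for each literal. A clause is violated when its three negated literals $\ell_1,\ell_2,\ell_3$ are all true. Give that clause two *gates*, $\{\ell_1,\ell_2\}$ and $\{\ell_2,\ell_3\}$. Each gate $g$ has its own node $K_g$, and a node $P_{g,\ell}$ for each $\ell\in g$. The edges are:

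- $R\to K_g$, $R\to\ell$ and $K_g\to\ell$, for all gates $g$ and all literals $\ell$;
- $K_g\to P_{g,\ell}\to\ell$ for $\ell\in g$;
- one directed edge between the two $P$-nodes of each gate;
- bidirected edges between any two literals, and between any two $K$-nodes of different clauses.

In the MAGs constructed below, no other edge points into a $P$-node. A collider path with a $P$-node in its interior thus has the form $K_g\to P\leftarrow P'$, with adjacent endpoints. By Lemma 1, the directions of the edges between $P$-nodes do not affect the Markov equivalence class.

Call a set $\mathbf L$ of literals *good* if it does not contain all three negated literals of any clause. Let $\Lambda(\mathbf L)$ consist of $\mathbf L$ and the three nodes of each gate contained in $\mathbf L$. If a gate $g$ has exactly one literal $\ell$ in $\mathbf L$, direct its $P$-edge out of $P_{g,\ell}$. Obtain $\mathcal G_{\mathbf L}$ by turning every directed edge entering $\Lambda(\mathbf L)$ from outside into a bow.

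**Lemma 8.**

*(a) If $\mathbf L$ is good, then $\mathcal G_{\mathbf L}$ is maximal.*

*(b) Suppose a MAG has the circuit's adjacencies and unshielded non-colliders on the circuit's nodes. If $R\notin An(U)$, then the literals in $An(U)$ form a good set.*

*Proof.* (a) Literals have no children in the circuit, so they are not interior to an inducing path. A bidirected edge at a $P$-node leads to a literal. Hence a nonempty interior either is one $P$-node or consists of nodes among $R$ and the $K$-nodes.

The nodes with an edge into $P_{g,\ell}$ are $K_g$ and at most one of $\ell$ and the other $P$-node of $g$. Both are adjacent to $K_g$.

In the second case, the endpoints are among $R$, the $K$-nodes and the literals. The only nonadjacent pairs are the two $K$-nodes of a clause. Their only proper ancestor is $R$. They cannot both have a bidirected edge to $R$, because $\mathbf L$ is good.

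(b) Suppose all three negated literals of a clause lie in $An(U)$. For either of its gates $g=\{\ell,\ell'\}$, both interior nodes of $\langle\ell,P_{g,\ell},P_{g,\ell'},\ell'\rangle$ are unshielded non-colliders. By acyclicity, both lie in $An(\{\ell,\ell'\})\subseteq An(U)$.

The node $R$ is an unshielded non-collider between the clause's two $K$-nodes, so $R\to K_g$ for one of them. The unshielded non-collider $\langle R,K_g,P_{g,\ell}\rangle$ then gives $K_g\to P_{g,\ell}$. Hence $R\in An(U)$. □

**Attaching the design.** Let $A,B$ be private to a difference set $\mathbf S^*$ of an aliased design, and put $\mathbf C=\mathbf T\setminus\mathbf S^*$. A difference set that avoids $\mathbf C$ and contains $A$ or $B$ must equal $\mathbf S^*$. Therefore

$$\mathbf C\cup\{A\},\quad\mathbf C\cup\{B\},\quad\mathbf C\cup\{A,B\}\quad\text{meet the same difference sets.} \tag{3}$$

Take the sum of one copy of the design for each variable $x$ of $\varphi$. Identify that copy's $A,B$ with the literal nodes $x,\neg x$, and call the other members of its $\mathbf S^*$ *idle*. Every difference set of the sum is a union of difference sets of the copies.

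Add a node $U$, with an edge into it from every other non-idle variable, including all circuit nodes. Give each $F_{\mathbf S}$ the children $\mathbf S$, and also the child $U$ if $\mathbf S$ has a non-idle member. Call this graph $\mathcal G$. None of its bidirected edges joins a node to an ancestor. Obtain $\mathcal H_0$ by adding $X\leftrightarrow U$ for every non-idle target $X$.

If $\varphi$ is satisfiable, let $\mathbf L$ be the true literals of a satisfying assignment. Let $\Lambda$ consist of $\Lambda(\mathbf L)$, all copies of $\mathbf C$, and $U$. Obtain $\mathcal H_1$ from $\mathcal H_0$ by orienting the $P$-edges for $\mathbf L$ and turning every directed edge from a variable outside $\Lambda$ into $\Lambda$ into a bow.

*Both $\mathcal H_0$ and $\mathcal H_1$ are maximal.* Consider an inducing path with nonempty interior. Neither $U$ nor an idle variable is interior, since they have no children. If $U$ is an endpoint, the other endpoint has an edge into a non-idle variable and is therefore adjacent to $U$. Otherwise, every interior node has a child other than $U$, so it is $R$, a $K$-node or a $P$-node. The path then lies in the circuit, and Lemma 8(a) applies with $\emptyset$ or $\mathbf L$.

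Both graphs are thus witnesses with MAG $\mathcal G$, up to the irrelevant directions of the $P$-edges. Our instance is $\mathcal D=\mathcal H_0[\mathbf V]$, together with the tail of $R\to U$. It is constructed in polynomial time.

*If $\varphi$ is satisfiable, the tail is not invariant.* Delete from $\mathcal H_1$ all directed edges from variables outside $\Lambda$ into $\Lambda$. By Lemma 3(b) and (c), this preserves $\sim$ and maximality. In each copy, bows to $U$ remain from $\mathbf C$ and from one literal. By (3), all F-edges into $U$ are still explained. We obtain a member of $[\mathcal D]$ whose ancestors of $U$ lie in $\Lambda$, and $R\notin\Lambda$.

*If the tail is not invariant, $\varphi$ is satisfiable.* Take a member of $[\mathcal D]$ with $R\notin An(U)$. By (1), $\Delta(U)$ meets every copy of $\mathbf S^*$. Idle variables are not adjacent to $U$, so $\Delta(U)$ contains a literal of every variable of $\varphi$. Choose one for each variable. By Lemma 8(b), the chosen literals form a good set, and hence a satisfying assignment. □

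### 8.6 Proof of Theorem 4

Membership in coNP was shown above. We reuse the circuit, now with no targets among its nodes. Every target other than $A,B$ is idle and has edges only from its F-nodes.

For each variable $x$ of $\varphi$, add a *block* of four nodes $Q_x,Q_{\neg x},W_x,Z_x$. Also add nodes $N,N',U$. Complete the graph $\mathcal G$ with the following edges:

- $A\to Q_x$, $B\to Q_{\neg x}$, and $\ell\to Q_\ell$ for each literal $\ell$;
- edges from each of $A,B,x,\neg x,Q_x,Q_{\neg x}$ to both $W_x$ and $Z_x$;
- edges from every circuit node to every $W_x$;
- bidirected edges between any two nodes of different blocks;
- $W_x\to N$ and $N'\to N$;
- edges into $U$ from every other non-idle variable except $N'$;
- edges from $F_{\mathbf S}$ to $\mathbf S$ and, if $A,B\in\mathbf S$, to $U$ and all block nodes.

Again, no bidirected edge joins a node to an ancestor. Obtain $\mathcal H_0$ by adding $A\leftrightarrow U$, $A\leftrightarrow Q_x$ and $B\leftrightarrow Q_{\neg x}$. In each block, also join $Z_x$ to one of $A,B$, and $W_x$ to the other, by bidirected edges.

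Given a satisfying assignment with true literals $\mathbf L$, define $\mathcal H_1$ as follows. In each block, join $Z_x$ to the target parent of $Q_\ell$, where $\ell$ is the true literal of $x$, and join $W_x$ to the other target. Orient the $P$-edges for $\mathbf L$, and put

$$\Lambda=\Lambda(\mathbf L)\cup\{Q_\ell:\ell\in\mathbf L\}\cup\{W_x\}_x\cup\{A,B,N,N',U\}.$$

Turn every directed edge from a variable outside $\Lambda$ into $\Lambda$ into a bow. In both $\mathcal H_0$ and $\mathcal H_1$, exactly one of $W_x,Z_x$ has an edge into $\{A,Q_x\}$. The same holds for $\{B,Q_{\neg x}\}$.

*Both graphs are maximal.* Consider an inducing path with nonempty interior. Idle variables and $U$ are not interior. Neither is $N$: its incoming edges are directed and come from nodes of which it is not an ancestor. It follows that $N$, $N'$, idle variables, and F-nodes not pointing to $A$ cannot be endpoints. All other nodes are adjacent to $U$, so we may assume that $U$ is not an endpoint.

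The interior then consists of circuit nodes, $A$, $B$ and $Q$-nodes. Since it is connected by bidirected edges, there are two cases.

1. *The interior lies in the circuit.* Each endpoint is a circuit node or a $W$-node. The $W$-nodes are adjacent to each other and to every circuit node. If both endpoints are in the circuit, Lemma 8(a) applies.
2. *The interior lies among $A,B$ and the $Q$-nodes.* A literal endpoint $\ell$ is followed by $Q_\ell$. The other endpoint is then $W_x$ or $Z_x$ in that block, and both are adjacent to $\ell$. If an endpoint is an F-node, the other is a block node, and they are adjacent. Any remaining nonadjacent pair lies within $\{A,B\}$ together with a single block. The interior is then contained in $\{A,Q_x\}$ or in $\{B,Q_{\neg x}\}$. The possible endpoints are those two nodes and one of $W_x,Z_x$, and these three are pairwise adjacent.

Both graphs are therefore witnesses with MAG $\mathcal G$, up to the directions of the $P$-edges. Take $\mathcal D=\mathcal H_0[\mathbf V]$ and the tail of $R\to U$.

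If $\varphi$ is satisfiable, delete from $\mathcal H_1$ the directed edges from variables outside $\Lambda$ into $\Lambda$. All bows from $A$ and $B$ remain, so every F-edge stays explained. As before, this gives a member of $[\mathcal D]$ with $R\notin An(U)$.

Conversely, consider a member of $[\mathcal D]$ with $R\notin An(U)$, and its augmented MAG. The unshielded collider $\langle N',N,W_x\rangle$ and non-collider $\langle N',N,U\rangle$ force $N\to U$. For $\mathbf S\ni A$, the unshielded non-collider $\langle F_{\mathbf S},W_x,N\rangle$ forces $W_x\to N$. Thus $W_x\in An(U)$.

Suppose neither $Q_x$ nor $Q_{\neg x}$ lies in $An(U)$. The unshielded collider $\langle Q_x,W_x,Q_{\neg x}\rangle$ makes both edges to $W_x$ bidirected. The unshielded non-colliders $\langle W_x,Q_\ell,Z_x\rangle$ then make both $Q$-nodes parents of $Z_x$.

By (1) and the skeleton, $A\in\Delta(Q_x)$, $B\in\Delta(Q_{\neg x})$, and at least one of $A,B$ lies in $\Delta(Z_x)$. Hence $Q_\ell\prec Z_x$ for one of the two literals. Lemma 2(b) gives $W_x\approx Z_x$, although these nodes are nonadjacent.

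We can therefore choose, for each $x$, a literal $\ell$ with $Q_\ell\in An(U)$. If $\ell$ belongs to a gate $g=\{\ell,\ell'\}$, the unshielded collider $\langle P_{g,\ell},\ell,\ell'\rangle$ and non-collider $\langle P_{g,\ell},\ell,Q_\ell\rangle$ force $\ell\to Q_\ell$. So every chosen literal that occurs in a gate lies in $An(U)$. By Lemma 8(b), the chosen literals violate no clause, and $\varphi$ is satisfiable. □
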